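# Learning functions of a few halfspaces under unconcentrated distributions: a square root in the exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an arbitrary Boolean function of a constant number of halfspaces over $\{-1,1\}^n$ from noise-free random examples. The weights are unrestricted, and at most $k$ variables are relevant. Let $\tau$ be the ratio between the $L_2$-norm of the example distribution, taken over all $n$ variables, and that of the uniform distribution. Let $L=2+\min\{n,\ln(\tau/\epsilon)\}$. We give an algorithm that reaches error $\epsilon$ in time $n^{\tilde O(\sqrt L)}\,\mathrm{poly}(1/\epsilon)$ from $k^{\tilde O(\sqrt L)}\,\mathrm{poly}(1/\epsilon)\log n$ examples. For arbitrary distributions on the cube this recovers the $2^{\tilde O(\sqrt n)}$ running time of Alman, Patel and Servedio. Up to a factor $\log n$ in the exponent, it replaces the dimension in their bound by the logarithm of the concentration.

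## 1 Introduction

A *function of $m$ halfspaces* is a function $f:\{-1,1\}^n\to\{-1,1\}$ of the form
$$f(x)=\psi(\mathrm{sgn}\,\ell_1(x),\ldots,\mathrm{sgn}\,\ell_m(x)),$$
where the $\ell_i$ are affine forms and $\psi$ is any Boolean function. We call $f$ *$k$-sparse* if the forms together involve at most $k$ variables. Decision lists and linear threshold functions have $m=1$. The intersection of two halfspaces is the best known case with $m=2$.

Long and Servedio [11] proposed measuring the difficulty of a distribution $\mathcal D$ by the ratio $\tau=\|\mathcal D\|_2/\|\mathcal U\|_2$, where $\mathcal U$ is uniform. This ratio runs from $1$ to $2^{n/2}$, so it connects uniform-distribution learning with distribution-free learning. They used smooth boosting to learn a single sparse halfspace from $\mathrm{poly}(k,\log n,2^{\tilde O((\tau/\epsilon)^2)})$ examples.

For several halfspaces, it is natural to ask how quickly the cost of learning must grow along this scale. A bound that is polynomial in $\tau$ becomes $2^{O(n)}$ at the far end, where time $2^{\tilde O(\sqrt n)}$ is now known to suffice [1]. We obtain a square-root saving in the exponent along the whole scale.

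**The approach and results.** Throughout, $m$ is a constant and $2\le k\le n$. The notation $\tilde O(\cdot)$ hides factors $(\log L)^{O(1)}$, and all hidden constants may depend on $m$.

**Theorem 1** *Fix $m$. Let $\mathcal D$ be a distribution over $\{-1,1\}^n$ with $\|\mathcal D\|_2/\|\mathcal U\|_2\le\tau$, and let $f$ be a $k$-sparse function of $m$ halfspaces. Put $L=2+\min\{n,\ln(\tau/\epsilon)\}$. There is an algorithm that, given $k,\tau,\epsilon,\delta$ and random examples $(x,f(x))$ with $x\sim\mathcal D$, outputs with probability $1-\delta$ a hypothesis of error at most $\epsilon$. It uses*
$$k^{\tilde O(\sqrt L)}\cdot\log n\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$$
*examples and runs in time $n^{\tilde O(\sqrt L)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

Here are three consequences, for constant $\epsilon$ and $\delta$.

- If $\mathcal D$ has min-entropy at least $n-n^a$, for a constant $0<a\le1$, the running time is $2^{\tilde O(n^{a/2})}$. The case $a=1$ covers every distribution.
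- If $\log\tau\ge(\log n)^{2+\Omega(1)}$, the running time is $\tau^{o(1)}$.
- Suppose the relevant variables have an arbitrary distribution, and the others are uniform and independent of them. Then time $n^{\tilde O(\sqrt k)}$ and $2^{\tilde O(\sqrt k)}\log n$ examples suffice.

Smooth boosting reduces the problem to weak learning. We first rescale the examples in only $O(L)$ directions. After this, every hidden form has a normalization in which its mean square is $\Omega(1)$ and its values rarely exceed $O(\sqrt L)$.

There are then two possibilities for each form. If it is rarely near zero, its sign is approximated by a polynomial of degree $\tilde O(\sqrt L)$. If it is often near zero, the unlabeled examples reveal a low-dimensional subspace close to its weight vector. We can then write the form as an inner product with a known vector of length $\tilde O(\sqrt L)$, plus a small subgaussian error. A random guess that succeeds with probability $n^{-\tilde O(\sqrt L)}$ reweights the examples so that the sign of this form is almost constant.

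**Relation to Previous Work.** The noise sensitivity bounds of Klivans, O'Donnell and Servedio [9], together with $L_1$ regression [8], give time $n^{\mathrm{poly}(\tau/\epsilon)}$ in our setting. Alman, Patel and Servedio [1] give a distribution-free algorithm with running time $2^{\sqrt n(\log n)^{O(m)}}\mathrm{poly}(1/\epsilon)$, and Lu [12] sharpens the exponent for intersections of two halfspaces. We know of no earlier algorithm for this class whose exponent grows as $\sqrt{\log\tau}$. Polynomial threshold representations of the target on the whole cube cannot give such a bound, because an intersection of two halfspaces can require degree $\Omega(n)$ [16].

We take three ideas from [1]: applying a Forster-type transform [6], guessing a Gaussian vector correlated with a hidden normal, and restarting when one halfspace disturbs another. Used directly, these cost $\sqrt n$ in the exponent even under the uniform distribution. Our main work, in Lemmas 4–7, is to bring this cost down to $\sqrt L$.

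Diakonikolas, Iakovidis and Ma [4] also use the fact that a dense part of the cube has few low-variance directions. Their work, like [3], treats a single halfspace with noise. Klivans and Servedio [10] give a tradeoff between time and sample size for decision lists.

Our assumption concerns all $n$ variables, whereas [11] constrains only the relevant ones and has running time polynomial in $n$. Theorem 1 therefore does not subsume their results.

## 2 Smooth boosting and conventions

We use MadaBoost [5] in the form described in [11]. Given weak hypotheses with correlation $\gamma$, it reaches error $\epsilon$ in $O(1/(\epsilon\gamma^2))$ stages. Each distribution it produces is pointwise at most $O(1/\epsilon)$ times $\mathcal D$, and costs $O(1/\epsilon)$ examples per draw.

We count operations on real numbers. Gaussian sampling and diagonalization of symmetric matrices are treated as polynomial-time primitives. We assume that $L$ exceeds a large constant depending on $m$. Note that $\mathrm{poly}(k,L)=k^{\tilde O(1)}$.

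Call a procedure *affordable* if it runs in time $n^{\tilde O(\sqrt L)}$ and accesses the distribution only through $k^{\tilde O(\sqrt L)}$ rounds of queries. In each round it requests the expectations of at most $n^{\tilde O(\sqrt L)}$ functions with values in $[-1,1]$, each to accuracy $k^{-\tilde O(\sqrt L)}$. Our guarantees hold for any answers of the requested accuracy.

We append a constant coordinate $x_0=1$ and write $\ell(x)=w\cdot x$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_q$ applied to a random variable is its $L_q$-norm. By [14], we may assume that each $\ell_i$ is *admissible*: it involves at most $k$ variables, never vanishes on the cube, and satisfies
$$\eta|w|^2\le\ell(x)^2\quad\text{for all }x,$$
where $\eta=2^{-O(k\log k)}\le1$ is known. Admissibility is preserved by positive scaling.

## 3 Distributions with small $L_2$-norm

Say that $Q$ is *$L$-diffuse* if $\|Q\|_2^2\le e^L\|\mathcal U\|_2^2$. In Sections 3–5, $Q$ is $L$-diffuse and probabilities refer to $Q$.

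Cauchy–Schwarz gives $Q(E)\le\sqrt{e^L\,\mathcal U(E)}$, and Jensen's inequality gives $\mathrm{KL}(Q\|\mathcal U)\le L$. Reweighting $Q$ by a function $\pi$ with values in $[0,1]$ produces an $(L+2\ln(1/\mathbf E\pi))$-diffuse distribution. We will also use Pinsker's inequality in the following form: a sign with mean $a$ has entropy at most $\ln2-a^2/2$.

**Lemma 1** *Let $v\in\mathbf R^n$ be a unit vector, and let $P$ be an orthogonal projection of rank $d$ on $\mathbf R^n$. Then:*

1. $\Pr[|v\cdot x|>u]\le\sqrt2\,e^{L/2-u^2/4}$, *and hence* $\|v\cdot x\|_4=O(\sqrt L)$.
2. $\Pr[|Px|^2>2d+12L]\le e^{-L}$.
3. $\Pr[|Px|^2<d/4]\le1/4$ *if $d\ge C_0L$, where $C_0\ge1$ is an absolute constant.*

**Proof:** Apply $Q(E)\le\sqrt{e^L\,\mathcal U(E)}$ to three bounds for $\mathcal U$. The first is Hoeffding's inequality. The second follows from $\mathbf E_{\mathcal U}e^{|Px|^2/4}\le2^{d/2}$. The third is $\mathcal U[|Px|^2<d/4]\le2e^{-\Omega(d)}$, a consequence of the Hanson–Wright inequality [15]. ∎

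**Lemma 2** *Let $\sigma\le1$ with $1/\sigma=\tilde O(1)$. There is a polynomial $P_\sigma$ of degree $\tilde O(\sqrt L)$, with coefficients of magnitude $2^{\tilde O(\sqrt L)}$, such that*
$$\|\tanh(X/\sigma)-P_\sigma(X)\|_{2m}\le L^{-5}$$
*whenever $\Pr[|X|>u]\le e^{-u^2/100}$ for all $u\ge20\sqrt L$.*

**Proof:** The function $\tanh(u/\sigma)$ is bounded and analytic for $|\mathrm{Im}\,u|\le\sigma$. By Bernstein's theorem [17, Theorem 8.2], its Chebyshev truncation of degree $t=O(\sigma^{-1}\sqrt L\log L)$ has error at most $L^{-6}$ on $[-20\sqrt L,20\sqrt L]$. This polynomial is bounded by $2$ on the interval. Its coefficients are therefore $2^{O(t)}$, and outside the interval it is bounded by $2(|u|/(10\sqrt L))^t$. Since $t=o(L)$, the tail contributes $e^{-\Omega(L)}$. ∎

The next lemma is the usual energy argument for building a predictor that passes a family of tests; compare [7, 18].

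**Lemma 3** *Let $X_1,\ldots,X_n\in[-1,1]$ be random variables, and let $\mathcal A_1,\ldots,\mathcal A_n$ be $\sigma$-fields with $\sum_j\mathbf E[\mathbf E[X_j|\mathcal A_j]^2]\le\Delta$. For each $j$, suppose we have a finite family of $\mathcal A_j$-measurable tests with values in $[-1,1]$. The tests may depend on the current predictors.*

*Then $O(1+\Delta/\nu^2)$ rounds of queries of accuracy $\nu/4$ suffice to find $\mathcal A_j$-measurable predictors $Y_j\in[-1,1]$ such that $\mathbf E|Y|^2\le4\Delta$ and $|\mathbf E[(X_j-Y_j)\phi]|\le\nu$ for every $j$ and each of its tests $\phi$.*

**Proof:** Start with $Y=0$. If some estimated correlation exceeds $3\nu/4$ in magnitude, add $\pm(\nu/2)\phi$ to $Y_j$, with the sign of the correlation, and clip to $[-1,1]$. This lowers $\mathbf E(X_j-Y_j)^2$ by at least $\nu^2/4$.

It lowers $\sum_j\mathbf E(\mathbf E[X_j|\mathcal A_j]-Y_j)^2$ by the same amount. That sum starts at most $\Delta$, which bounds the number of updates. It also ends at most $\Delta$, so the triangle inequality gives $\mathbf E|Y|^2\le4\Delta$. ∎

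We now split $x$ into a short vector and a vector with subgaussian moments. This is a computational version of the sequential entropy argument in Marton's coupling [13].

**Lemma 4** *Given an even $t=\tilde O(\sqrt L)$ and an integer $k''=k^{\tilde O(1)}$, an affordable procedure finds a set $\Omega$ with $Q(\Omega)\ge1-L^{-4}$ and a map $Z$ with $|Z(x)|^2\le32L$ everywhere, with the following property. Put $G=x-Z(x)$ on coordinates $1,\ldots,n$. For every $k''$-sparse unit vector $v$ and every even $q$ with $2\le q\le t$,*
$$\|\mathbf 1_\Omega\,v\cdot G\|_q\le5\sqrt q\qquad\text{and}\qquad\|v\cdot G\|_2=O(1).$$

**Proof:** First consider any $2L$-diffuse distribution. Apply Lemma 3 with $X_j=x_j$ and with $\mathcal A_j$ generated by $x_1,\ldots,x_{j-1}$. Call the predictors $Z_j$. The tests for $j$ are the monomials of degree less than $t$ in $G_1/2,\ldots,G_{j-1}/2$. The chain rule and Pinsker's inequality allow $\Delta=4L$, so $\mathbf E|Z|^2\le16L$.

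Put $S_j=\sum_{i\le j}v_iG_i$. Taking $\nu=(2\sqrt{k''})^{-t}/k''$ ensures that $|\mathbf E[G_jS_{j-1}^{q-1}]|\le1/k''$. By Hölder's inequality, the second derivative of $u\mapsto\|S+uW\|_q^2$ is at most $2(q-1)\|W\|_q^2$. Hence
$$\|S+W\|_q^2\le\|S\|_q^2+2\|S\|_q^{2-q}\,\mathbf E[S^{q-1}W]+(q-1)\|W\|_q^2.$$
If $\|S_{j-1}\|_q<1$, then $\|S_j\|_q^2\le9$. Otherwise step $j$ increases the squared norm by at most $2|v_j|/k''+4(q-1)v_j^2$. Therefore $\|v\cdot G\|_q^2\le4q+7\le9q$.

It remains to bound $Z$ pointwise. Let $E_0$ be the whole cube. Run the construction on $Q(\cdot|E_i)$ to obtain $Z^{(i)}$, and put
$$E_{i+1}=\{x\in E_i:|Z^{(i)}(x)|^2>32L\}.$$
By Markov's inequality, $Q(E_{i+1})\le Q(E_i)/2$. Continue while $Q(E_i)>L^{-4}$, using estimates that stop the process whenever $Q(E_i)<L^{-4}/2$. All the conditional distributions used are then $2L$-diffuse.

Let $\Omega$ be the complement of the last set. Put $Z=Z^{(i)}$ on $E_i\setminus E_{i+1}$, and $Z=0$ off $\Omega$. Then
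$$\mathbf E[\mathbf 1_\Omega|v\cdot G|^q]\le\sum_i2^{-i}(3\sqrt q)^q\le(5\sqrt q)^q.$$
The complement of $\Omega$ adds at most $L^{-2}\|v\cdot x\|_4^2=o(1)$ to the second moment. ∎

## 4 Rescaling in few directions

From now on let $\alpha=1/(20m)$. For a positive semidefinite matrix $B$, define $N(x)\ge1$ by
$$N(x)^2=1+\frac{x^TBx+\eta\,\mathrm{tr}B}{L}.$$
Thus $|B^{1/2}x|\le\sqrt L\,N(x)$. Call $\ell=w\cdot x$ *normalized* if $w^T(I+B)^{-1}w=1$. With $r=(I+B)^{-1}w$ and $\omega=B^{1/2}r$, a normalized form satisfies
$$\ell(x)=\omega\cdot B^{1/2}x+r\cdot x,\qquad|\omega|^2+|r|^2=1.\tag{1}$$

**Lemma 5** *An affordable procedure finds $B\succeq0$ of rank $O(L)$, supported on a set $A$ of $k^{\tilde O(1)}$ coordinates, such that $\Pr[N>2]\le\alpha$ and*
$$\mathbf E[\ell^2/N^2]\ge c$$
*for every normalized admissible $\ell$. Here $c>0$ depends only on $m$.*

**Proof:** Put $d=\lceil C_0L\rceil$, $D=16(d+1)/\alpha$, $c_1=L/(8D)$ and $\theta=c_1/(6k)$. Start with $B=0$ and $A=\{0\}$. We keep $\mathrm{rank}\,B\le d+1$ and use the potential
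$$\Phi(B)=\ln\det(I+B)-D\,\mathbf E\ln N^2.$$
It starts at zero. Since $1+\mathrm{tr}B\le(L/\eta)N^2$, it never exceeds $(d+1)\ln(L/\eta)$.

On $\mathbf R^A$ define
$$T=(I+B)^{1/2},\qquad y=Tx/N,\qquad\Sigma=\mathbf E[T(xx^T+\eta I)T/N^2].$$
The matrix inside the last expectation has trace at most $2|A|+L$. So the quantities tested below can be estimated to inverse-polynomial accuracy, however large $B$ is. We repeatedly make the first of the following moves that applies. Each test leaves a factor of two for estimation error.

*Shrink.* Either certify that $\mathbf E[1-N^{-2}]\le\alpha/2$, or find that it is at least $\alpha/4$ and halve $B$. Halving lowers the log-determinant by at most $(d+1)\ln2$. It lowers $\ln N^2$ by at least $(1-N^{-2})/2$. Hence $\Phi$ rises by at least $1$. If this move does not apply, then $\Pr[N>2]\le\alpha$ and $\mathbf EN^{-2}\ge1/2$.

*Drop.* Suppose $\mathrm{rank}\,B=d+1$. Let $P$ project onto the vectors in the range of $B$ whose $0$th coordinate vanishes. Lemma 1 gives $\mathbf E[|Px|^2/N^2]\ge\mathrm{rank}(P)/32$. So we can find a unit vector $v$ in the range of $B$ with $\mathbf E[(v\cdot x)^2/N^2]\ge1/64$.

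Subtract from $B$ the largest multiple $b\,vv^T$ that keeps it positive semidefinite. The rank drops by one, and $\Phi$ changes by at least $-\ln(1+b)+Db/(64L)\ge0$.

*Grow.* Either certify that $\Sigma\succeq c_1I$, or find a unit vector $z$ with $z^T\Sigma z\le2c_1$ and add $(Tz)(Tz)^T$ to $B$. The log-determinant rises by $\ln2$, while $D\,\mathbf E\ln N^2$ rises by at most $2c_1D/L=1/4$.

*Enlarge.* Either certify that
$$|\mathbf E[x_jy/N]|\le\theta\quad\text{and}\quad|\mathbf E[x_ix_j/N^2]|\le\theta\qquad\text{for all }i,j\notin A,\ i\ne j,$$
or find one of these quantities to be at least $\theta/2$ and add the one or two coordinates involved to $A$. This leaves $\Phi$ unchanged.

The potential bounds the number of Shrink and Grow moves by $\mathrm{poly}(k,L)$. There are no more Drop moves than Grow moves.

To count Enlarge moves, note that (1) and Lemma 1 give $\mathbf E(z\cdot y)^2=O(L)$ for every unit $z$. Both $y$ and $N$ are functions of $x_A$. So the offending monomial, $x_j$ or $x_ix_j$, has a conditional expectation given $x_A$ whose mean square is $\Omega(\theta^2/L)$. By Pinsker's inequality, the divergence of the marginal on $A$ from uniform rises by $\Omega(\theta^2/L)$. That divergence is at most $L$, so there are $O(k^2L^2)$ such moves.

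At termination, write a normalized admissible $w$ as $Tz+w'$, with $z\in\mathbf R^A$ and $w'$ supported off $A$. Then $|z|^2+|w'|^2=1$, and $w'$ has at most $k$ nonzero entries. By admissibility and the final certificates,
$$2\,\mathbf E\frac{\ell^2}{N^2}\ge\mathbf E\frac{\ell^2+\eta|Tz|^2}{N^2}\ge c_1|z|^2+\frac{|w'|^2}2-2\theta\sqrt k-\theta k\ge\frac{c_1}2.$$
Finally, $c_1$ is bounded below by a positive constant depending only on $m$. ∎

The vector $r$ in (1) is supported on $A\cup\mathrm{supp}(w)$. It therefore has at most $k':=|A|+k$ nonzero entries.

## 5 Forms that are often near zero

Fix $B$ from Lemma 5, and let $\chi$ be the indicator of $N\le2$. Call a normalized admissible form *$\sigma$-thin* if
$$\Pr[\,|\ell|\le\sigma\text{ and }N\le2\,]\ge\alpha.$$
We show that thinness nearly confines $r$ to one of a short list of subspaces.

**Lemma 6** *Let $\sigma\le1$ with $1/\sigma=\tilde O(1)$. An affordable procedure finds a subspace $U$ of dimension $\tilde O(L)$, supported on $k^{\tilde O(1)}$ coordinates, such that every $\sigma$-thin form satisfies*
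$$\mathrm{dist}(r,\,U+\mathbf R^K)=O(\sigma),\qquad\text{where }K=\{0\}\cup\{j:|r_j|>\sigma^2\}.$$

**Proof:** *Construction.* Let $J$ contain each of $1,\ldots,n$ independently with probability $p=\sigma^2/8$. Write $x_J$ for $x$ with the coordinates outside $J$ set to zero.

Let $s(x)$ consist of $\chi(x)$ and the vector $\chi(x)B^{1/2}x$, expressed in an orthonormal basis of the range of $B$ and rounded to accuracy $L^{-10}$. It takes $e^{O(L\log L)}$ values.

Conditioned on $(s,J,x_{J^c})$, the entropy of the coordinates in $J$ falls short of $|J|\ln2$ by $O(L\log L)$ on average. Subadditivity of entropy and Pinsker's inequality give
$$\mathbf E\,\big|\mathbf E[x_J\mid s,J,x_{J^c}]\big|^2=O(L\log L).$$
Apply Lemma 3 to $x_J$. The tests are the monomials of degree at most $1+\deg P_\sigma$ in the entries of $s$ and $x_{J^c}$, with each entry scaled into $[-1,1]$. Take $\nu=k^{-\tilde O(\sqrt L)}$ sufficiently small. We obtain $Y$ with $\mathbf E|Y|^2=O(L\log L)$.

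Take $Z$ from Lemma 4, and put
$$X=Z-Y/p,\qquad M=\mathbf E[XX^T].$$
Whatever parameters are used in Lemma 4, we have $\mathrm{tr}M\le\Lambda$ for a known $\Lambda=\tilde O(L)$. We use that lemma with $k''=\lceil(1+2\Lambda)k'\rceil$.

Choose a set $A'$ that contains every $j$ with $M_{jj}\ge1/k'$ and no $j$ with $M_{jj}<1/(2k')$. Then $|A'|\le2\Lambda k'$. Estimate the restriction of $M$ to $A'$ within $1/2$ in operator norm. Let $U$ be spanned by the eigenvectors of the estimate with eigenvalue above $1$. Then $\dim U\le2\Lambda$, and
$$v^TMv\le3/2\quad\text{for all unit }v\in\mathbf R^{A'}\text{ orthogonal to }U.\tag{2}$$

*An identity for $r$.* Fix a $\sigma$-thin form. Put $\tilde x_0=1$ and $\tilde x_j=x_j\mathbf 1_{j\notin J}/(1-p)$. Define
$$\tilde\ell=\omega\cdot B^{1/2}x+r\cdot\tilde x,\qquad F(u)=\tanh(u/\sigma),\qquad\bar F=\chi F(\tilde\ell),\qquad\zeta=\mathbf E[\chi F'(\tilde\ell)].$$
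For each fixed $x$, the difference $\tilde\ell-\ell$ has mean zero and variance at most $p/(1-p)\le\sigma^2/4$. So with probability at least $3\alpha/4$ we have $\chi=1$ and $|\tilde\ell|\le2\sigma$. Since $F'\ge0$, it follows that $\zeta=\Omega(1/\sigma)$.

We now integrate by parts, as in Stein's method. For $j\notin K$, the variable $\tilde\ell_j=\tilde\ell-r_j\tilde x_j$ depends only on $x$ and $J\setminus\{j\}$. Hence
$$\mathbf E[(x_J)_j\bar F]=p\,\mathbf E[\chi x_jF(\tilde\ell_j)].$$
Taylor's theorem, with $|F''|=O(\sigma^{-2})$, gives
$$\mathbf E[x_j\bar F]=\mathbf E[\chi x_jF(\tilde\ell_j)]+\zeta r_j+O(r_j^2/\sigma^2).$$
Since $|r_j|\le\sigma^2$, these equations combine to give
$$\zeta r_j=\mathbf E[(x-x_J/p)_j\,\bar F]+O(|r_j|).\tag{3}$$

*Passing to the predictors.* Let $S=(\mathrm{supp}(r)\cup A')\setminus\{0\}$, so that $|S|\le k''$. In this paragraph and the next, all vectors are restricted to $S$. Lemma 4 gives $|\mathbf E[(x-Z)\bar F]|=O(1)$.

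The variable $\chi\tilde\ell$ meets the tail condition of Lemma 2, by Lemma 1 and the bound $|B^{1/2}x|\le2\sqrt L$ on $\chi=1$. The same holds when $B^{1/2}x$ is replaced by its rounding. So $\bar F$ is within $2L^{-5}$ in $L_2$ of a combination of tests whose absolute coefficients sum to $k^{\tilde O(\sqrt L)}$. Also $\|v\cdot(x_J-Y)\|_2=\tilde O(\sqrt L)$ for every unit $v$. For small enough $\nu$ we therefore have $|\mathbf E[(x_J-Y)\bar F]|\le p$.

By (3), the vector $\zeta r-\mathbf E[X\bar F]$ has norm $O(1)$ on $S\setminus K$. The entries of $\mathbf E[X\bar F]$ in $S\setminus A'$ have total square at most $1$, because there are at most $k'$ of them and each has $M_{jj}<1/k'$. By (2), its restriction to $A'$ is within $O(1)$ of $U$. Thus $\mathrm{dist}(\zeta r,U+\mathbf R^K)=O(1)$, and dividing by $\zeta$ finishes the proof. ∎

The next lemma turns this approximation into a score. Large values of the score predict the sign of $\ell$ with exponentially small error.

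**Lemma 7** *Let $\ln L\le\mu^*=\tilde O(1)$. There are $\sigma\le1$ with $1/\sigma=\tilde O(1)$, a number $\rho=\tilde O(\sqrt L)$, and an affordable procedure that lists $n^{\tilde O(1)}$ maps $\xi$ from the cube to a unit sphere, with the following property. For every $\sigma$-thin form $\ell$, there are a listed $\xi$ and a unit vector $u$ such that $a(x)=\rho\,u\cdot\xi(x)$ satisfies*
$$\|a\|_2\ge\sqrt c/2\tag{4}$$
*and*
$$\mathbf E\big[e^{\mu ba}\,\mathbf 1_{\mathrm{sgn}\,\ell\ne b}\big]\le3\qquad\text{for }b\in\{-1,1\}\text{ and }0\le\mu\le\mu^*.\tag{5}$$
*The numbers $\sigma$ and $\rho$ depend only on $m$, $L$ and $\mu^*$.*

**Proof:** Choose $\sigma$ so that the distance in Lemma 6 is at most $\beta=1/(20\mu^*)$. We list one map for each set $K\ni0$ of size at most $1+\sigma^{-4}$.

Let $P$ project onto $U+\mathbf R^K$. Take $Z$ and $\Omega$ from Lemma 4, with $k''$ as in Lemma 6 and with $t$ specified below. Let $\Omega'$ be the part of $\Omega$ on which $|Px|^2\le1+2\,\mathrm{rank}P+12L$. By Lemma 1, $Q(\Omega')\ge1-2L^{-4}$. Define
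$$\xi(x)=\frac{\mathbf 1_{\Omega'}(x)}{\rho N(x)}\big(B^{1/2}x,\ Px,\ Z(x)\big).$$
Some $\rho=\tilde O(\sqrt L)$, independent of $t$, makes $|\xi|\le1$. Add one coordinate to make $|\xi|=1$. Take $t$ to be the least even integer that is at least $6\mu^*\rho$.

For the correct $K$, the vector $v=r-Pr$ is $k''$-sparse, has $v_0=0$, and has $|v|\le\beta$. The vector $u=(\omega,Pr,v,0)$ has norm one, and (1) gives
$$a=\mathbf 1_{\Omega'}\,\frac{\ell-v\cdot G}{N}.$$
Since $\|\ell/N\|_4=O(\sqrt L)$, Lemmas 4 and 5 yield
$$\|a\|_2\ge\sqrt c-O(L^{-1/2})-8\beta\ge\sqrt c/2.$$

To prove (5), put $W=\mu\mathbf 1_\Omega|v\cdot G|$. If $\mathrm{sgn}\,\ell\ne b$, then $\mu ba\le\min\{W,\mu^*\rho\}$. Lemma 4 gives $\|W\|_q\le\sqrt q/4$ for even $q\le t$. Using $e^z\le2\cosh z$, the left side of (5) is at most
$$2+2\sum_{\substack{2\le q\le t\\q\text{ even}}}\frac{(\sqrt q/4)^q}{q!}+2\sum_{q>t}\frac{(\mu^*\rho)^q}{q!}\le3.\qquad∎$$

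## 6 Weak hypotheses for functions of halfspaces

We would like to reweight $Q$ by $e^{\mu ba}$, but the vector $u$ is unknown. A Gaussian guess, as in [1], can take its place.

**Lemma 8** *Let $Q$ be any distribution on the cube, let $\xi$ map the cube to a unit sphere, and let $u$ be a unit vector. Let $\lambda\ge6$ and $Q^*\propto Qe^{\lambda u\cdot\xi}$. Fix at most $m$ sets $E_i$. For a standard Gaussian vector $g$, put*
$$\pi_g(x)=\min\{1,\exp(\sqrt\lambda\,g\cdot\xi(x)-3\lambda)\}.$$
*With probability at least $e^{-4\lambda}/4$, we have $\mathbf E_Q\pi_g\ge e^{-7\lambda}$, and the distribution $Q'\propto\pi_gQ$ satisfies $Q'(E_i)\le8m\,Q^*(E_i)$ for all $i$.*

**Proof:** Consider first a different experiment. Draw $x\sim Q^*$, and let $g$ be Gaussian with identity covariance and mean $\sqrt\lambda(u+\xi(x))$. Since $|u|=|\xi|=1$, Bayes' rule shows that the law of $x$ given $g$ is $Q_g\propto Qe^{\sqrt\lambda\,g\cdot\xi}$.

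Thus $\mathbf E\,Q_g(E_i)=Q^*(E_i)$. With probability at least $3/4$, every $i$ has $Q_g(E_i)\le4m\,Q^*(E_i)$.

The mean of $g$ has norm at most $2\sqrt\lambda$. Therefore each of
$$Q_g[g\cdot\xi>3\sqrt\lambda]\qquad\text{and}\qquad Q[g\cdot\xi<-3\sqrt\lambda]$$
has expectation at most $e^{-\lambda/2}$. With probability at least $3/4$, both are at most $1/2$. The first bound gives $Q'\le2Q_g$, and the second gives $\mathbf E_Q\pi_g\ge e^{-6\lambda}/2$.

So the desired event has probability at least $1/2$ under some Gaussian whose mean has norm at most $2\sqrt\lambda$. The likelihood ratio of that Gaussian to the standard one has second moment at most $e^{4\lambda}$. Cauchy–Schwarz completes the proof. ∎

**Lemma 9** *Let $Q_0$ be $(L/2)$-diffuse, and let $f$ be a $k$-sparse function of $m$ halfspaces. An affordable randomized procedure lists functions $\phi$ with values in $[-1,1]$ such that, with probability at least $n^{-\tilde O(\sqrt L)}$, one of them has $\mathbf E_{Q_0}[f\phi]\ge k^{-\tilde O(\sqrt L)}$.*

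**Proof:** Put $R=\lceil(1+\log_2L)^m\rceil$ and $\kappa=8R$. For $j=1,\ldots,m$, let $\mu_j=C_1\kappa^{m-j+1}$, where $C_1$ is a large constant. Take $\sigma$ and $\rho$ from Lemma 7 with $\mu^*=\mu_1$.

*The procedure.* Maintain a weight $\pi$, initially $1$, and let $Q\propto\pi Q_0$. Repeat the following steps $R$ times.

1. Apply Lemma 5 to $Q$. List all functions $\pm\pi\chi\varphi$, where $\varphi$ is a monomial of degree at most $m\deg P_{\sigma/\ln L}$ in the coordinates of $x$ and $B^{1/2}x/(2\sqrt L)$.
2. Choose at random a map $\xi$ from Lemma 7, an index $j\le m$, and a Gaussian $g$. Multiply $\pi$ by $\pi_g$, using $\lambda=\mu_j\rho$.

We use estimates to stop whenever $\mathbf E_{Q_0}\pi<e^{-7R\mu_1\rho}/2$, and never when $\mathbf E_{Q_0}\pi\ge e^{-7R\mu_1\rho}$. Since $R\mu_1\rho=\tilde O(\sqrt L)$, every $Q$ used is $L$-diffuse. Queries to $Q$ reduce to affordable queries to $Q_0$.

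*The right choices.* For the analysis, keep a stack of distinct target forms in positions $1,2,\ldots$, initially empty. The form in position $i$ carries a sign $b_i$ and a *gain* $\gamma_i$. Let $E_i$ be the set on which the sign of that form differs from $b_i$. We maintain the following invariant, where $s_i\le R$ counts the reweightings since the form was placed:
$$\kappa\ln(24m)\le\gamma_i\le L,\qquad Q(E_i)\le\exp\big(-(1-4s_i/\kappa)\gamma_i\big).\tag{6}$$
The reweighting that places the form is counted in $s_i$.

Suppose some target form $\ell$ that is not on the stack is $\sigma$-thin for the current $Q$. Take its score $a$ from Lemma 7. The function $z\mapsto\cosh\sqrt z$ is convex, so (4) gives $\mathbf E\cosh(\mu_ma)\ge\cosh(\mu_m\sqrt c/2)$. Hence for some sign $b$, the function
$$\Gamma(\mu)=\ln\mathbf E\,e^{\mu ba}$$
satisfies $\Gamma(\mu_m)\ge\kappa\ln(24m)$, provided $C_1$ is large enough. It is convex and vanishes at zero, so it increases for $\mu\ge\mu_m$. Also $\Gamma(\mu_1)\le\mu_1\rho\le L$.

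Let $j$ be the first position that is empty or has $\Gamma(\mu_j)\ge2\gamma_j$. Clear position $j$ and all later positions. Place $\ell$ in position $j$, with sign $b$ and gain $\Gamma(\mu_j)$.

Put $Q^*\propto Qe^{\mu_jba}$. By (5), $Q^*(E_j)\le3e^{-\gamma_j}$. For $i<j$, we have $\Gamma(\kappa\mu_j)\le\Gamma(\mu_i)<2\gamma_i$. Hölder's inequality then gives
$$Q^*(E_i)\le Q(E_i)^{1-1/\kappa}e^{\Gamma(\kappa\mu_j)/\kappa}\le Q(E_i)^{1-1/\kappa}e^{2\gamma_i/\kappa}.$$

With probability at least $n^{-\tilde O(\sqrt L)}$, the procedure chooses this $\xi$ and $j$, together with a $g$ that satisfies Lemma 8 for the unit vector $bu$. The bounds for $Q^*$ then hold for the new $Q$, up to a factor $8m$. Since $24m\le e^{\gamma_i/\kappa}$ for each $i\le j$, invariant (6) is preserved.

Consider the vector $(\lfloor\log_2\gamma_i\rfloor)_{i\le m}$, with zero in empty positions. Each placement increases it lexicographically, and it takes at most $R$ values. So there are fewer than $R$ placements. As $R=\tilde O(1)$, with probability at least $n^{-\tilde O(\sqrt L)}$ we reach Step 1 with (6) in force and no $\sigma$-thin target form off the stack.

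*The weak hypothesis.* At that point, (6) gives $Q(E_i)\le e^{-\gamma_i/2}\le\alpha$ for each form on the stack. Outside a set of probability $(m+1)\alpha\le1/10$, all of the following hold: $\chi=1$, each form on the stack has its recorded sign, and each remaining normalized form exceeds $\sigma$ in magnitude.

Extend $\psi$ multilinearly to $[-1,1]^m$. Substitute the recorded sign for each form on the stack, and $\tanh(\ell\ln L/\sigma)$ for each remaining form $\ell$. After multiplication by $\chi$, this function has correlation at least $3/4$ with $f$ under $Q$.

By (1) and Lemma 1, each $\chi\ell$ meets the tail condition of Lemma 2. Replace each hyperbolic tangent by $P_{\sigma/\ln L}(\ell)$. By Hölder's inequality, the correlation remains at least $1/2$.

Expanding with (1) gives a combination of the functions $\chi\varphi$. Since $\omega$ and $r$ are $k'$-sparse, its absolute coefficients sum to $k^{\tilde O(\sqrt L)}$. So some $\varphi$ has $|\mathbf E_Q[f\chi\varphi]|\ge k^{-\tilde O(\sqrt L)}$. Multiplying by $\mathbf E_{Q_0}\pi\ge e^{-\tilde O(\sqrt L)}$ proves the lemma. ∎

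## 7 Assembling the algorithm

**Proof of Theorem 1:** Every distribution produced by MadaBoost is $(2\ln(\tau/\epsilon)+O(1))$-diffuse. Every distribution on the cube is also $n$-diffuse. After multiplying $L$ by a constant, we may therefore apply Lemma 9 at each stage of boosting.

At each stage, run $n^{\tilde O(\sqrt L)}\log(1/\delta')$ independent copies of that procedure in parallel. Answer each round of queries, for all copies at once, from one fresh batch of examples. The queries in a round are determined before its batch is drawn. Hoeffding's inequality and a union bound show that batches of size $k^{\tilde O(\sqrt L)}\log(n/\delta')$ make every answer accurate, except with probability $\delta'$.

Except with probability $2\delta'$, some listed $\phi$ then has correlation at least $\gamma=k^{-\tilde O(\sqrt L)}$ with $f$. Let $\theta$ range over a grid of spacing $\gamma/10$ in $[-1,1]$. The average of $\mathrm{sgn}(\phi-\theta)$ over the grid is pointwise within $\gamma/2$ of $\phi$. So one of these Boolean functions has correlation at least $\gamma/2$. One more labeled batch selects a function with correlation at least $\gamma/4$, except with probability $\delta'$.

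MadaBoost needs $O(1/(\epsilon\gamma^2))$ stages and $O(1/\epsilon)$ examples per simulated draw. Taking $\delta'$ to be a small constant multiple of $\delta\epsilon\gamma^2$ gives the stated bounds. ∎

## 8 Limits of the result

We do not prove that the square root is optimal. However, replacing $\sqrt L$ by $L^{1/2-a}$, for a constant $a>0$, would give a distribution-free algorithm on the cube with running time $2^{\tilde O(n^{1/2-a})}$. That would improve on [1].

Two other questions remain. One is whether the time can be reduced to $\mathrm{poly}(n,1/\epsilon)\,2^{\tilde O(\sqrt L)}$. The other is whether it suffices, as in [11], to constrain only the relevant variables. The second is tied to Blum's question about attribute-efficient learning under arbitrary distributions [2]. Our entropy arguments use the irrelevant variables too, so they do not settle it.
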